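# A short proof of the bias and variance formulae for the Efron–Tibshirani density estimator

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Efron and Tibshirani's density estimator tilts a kernel estimate so that chosen moments agree with those of the sample. Hjort has given formulae for its bias and variance. We show that his conditions do not suffice: the mean can be infinite, and heavy tails can cancel the correction altogether. After repairing the statement, we prove the formulae with their original remainder terms. The proof uses one elementary convexity inequality, applied to the population and then to the sample, and needs no limit distributions. The general result concerns the estimator with its correction factor capped. For polynomial tilts and light-tailed densities, including normal mixtures, the cap is shown to be unnecessary.
>
> **Key Words:** *bias, convexity, density estimation, estimating equation, exponential tilting, variance*

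**1. Introduction and summary.** Consider independent observations $X_1,\dots,X_n$, distributed as $X$ with density $f$, and the kernel estimator $\hat f_0(x)=n^{-1}\sum_i K_h(X_i-x)$. Here $K_h(u)=h^{-1}K(u/h)$, and $K$ is a symmetric density with bounded support, second moment $k_2$ and finite $R(K)=\int K^2$. Throughout, $h\to0$ and $nh\to\infty$. At a point $x$ near which $f$ is twice continuously differentiable, Taylor's formula gives

$$\mathrm E\hat f_0=f+\tfrac12k_2h^2f''+o(h^2),\qquad \mathrm{Var}\,\hat f_0=\frac{R(K)f}{nh}-\frac{f^2}{n}+O(h/n).\tag{1.1}$$

With four continuous derivatives the $o(h^2)$ becomes $O(h^4)$.

Given a function $t=(t_1,\dots,t_p)^\top$, the estimator of Efron and Tibshirani (1996) is

$$\hat f(x)=\hat f_0(x)\hat r(x),\qquad \hat r(x)=\frac{\exp\{\hat\beta^\top t(x)\}}{\int\hat f_0(y)\exp\{\hat\beta^\top t(y)\}\,dy},\tag{1.2}$$

where $\hat\beta$ maximises the likelihood with $\hat f_0$ held fixed. We put $\hat r=1$ if there is no unique maximiser. We take $t$ to be twice continuously differentiable, and $t(X)$ to have mean $\xi$ and nonsingular variance matrix $\Sigma$. Let $g(x)=\{\mathrm E\,t''(X)\}^\top\Sigma^{-1}\{t(x)-\xi\}$. The main result of Hjort (2026) asserts that

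$$\mathrm E\hat f(x)=f(x)+\tfrac12k_2h^2\{f''(x)-f(x)g(x)\}+o(h^2)+O(h^2/n),\tag{1.3}$$

$$\mathrm{Var}\,\hat f(x)=(nh)^{-1}R(K)f(x)-n^{-1}f(x)^2+O(h/n),\tag{1.4}$$

whenever $t_j(X)^2$ and $t_j''(X)$ are integrable. It adds that $O(h^4)$ replaces $o(h^2)$ if $f$ has four continuous derivatives near $x$.

In this generality the assertion is false, so what we prove is a corrected version. There are two separate obstacles. Rare samples can make $\mathrm E\hat f(x)$ infinite, even for smooth $f$ with bounded support. Also, extreme observations can hold $\hat\beta$ so close to zero that the $g$ term disappears. Against the first obstacle we cap the correction factor, writing

$$\tilde r=\min\{\hat r(x),2\},\qquad \tilde f(x)=\hat f_0(x)\,\tilde r .$$

Against the second we impose a tail condition. Fix any $\delta>0$, put $T=(1,(t-\xi)^\top)^\top$, and define the envelopes

$$\tau(y)=\sup_{|v|\le\delta}|T(y+v)|,\qquad m(y)=\tau(y)^2+\sup_{|v|\le\delta}|t''(y+v)|.$$

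**Proposition.** *Let $f$ be twice continuously differentiable near $x$.*

*(a) If $\mathrm E\,m(X)<\infty$ and $n\Pr\{\tau(X)>h^{-2}\}\to0$, then $\tilde f(x)$ satisfies (1.3).*

*(b) If $\mathrm E\,m(X)^2<\infty$ and $n^2\Pr\{\tau(X)>h^{-2}\}=O(1)$, then it also satisfies (1.4).*

*(c) Suppose, in addition to (b), that $f$ has four continuous derivatives near $x$, and that $t$ has four continuous derivatives with $\mathrm E\sup_{|v|\le\delta}|t^{(4)}(X+v)|<\infty$. Then (1.3) holds with $O(h^4)$ in place of $o(h^2)$.*

**Corollary.** *Let $t(y)=(y,\dots,y^p)^\top$, and let $K$ be bounded and nonincreasing in $|u|$. Let $f$ be bounded, twice continuously differentiable near $x$, and have moments of all orders. Suppose that $h=O(n^{-\varepsilon})$ for some $\varepsilon>0$, or that $f$ has bounded support. Then (1.3) and (1.4) hold for the uncapped estimator $\hat f(x)$. The $O(h^4)$ refinement holds if $f$ has four continuous derivatives near $x$.*

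Section 2 relates the argument to earlier work. Section 3 gives the first counterexample and spells out the conditions in standard cases. Section 4 contains the whole proof of the Proposition. Section 5 adds the second counterexample and derives the Corollary.

**2. Relation to earlier work.** The formulae (1.3)–(1.4) are Hjort's, and his is the only derivation we know of. He introduces a random best-fitting parameter and finds the limit law of $\hat\beta$ around it by the theory of Hjort and Pollard (1993). He then expands the normalising constant, and the mean and variance of $t$ under $\hat f_0$. This leads to a representation of $\hat f$ with $O_p$ remainders, from which the mean and variance are read off. Such remainders do not control moments. The argument also tacitly uses more than its stated conditions: a variance of order $1/n$ for an estimate of $g$, and an $O_p(h^4)$ remainder in a Taylor expansion of $t$. Our conditions in (b) and (c) supply what steps of this kind need.

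The present proof rests on the observation that the likelihood equations are an average of independent terms, *each of size $h^2$*. The correction factor is therefore within $O(h^2n^{-1/2})$ of a constant, and both formulae follow from (1.1).

Several ingredients are borrowed. Treating the normalising constant as an intercept comes from Efron and Tibshirani's Poisson regression formulation. Our Lemma is a form of the familiar localisation of a convex minimiser; see Hjort and Pollard (1993, Lemma 2), and Barron and Sheu (1991) for exponential families. The tail condition plays the part of the bound on the largest observation in Owen's (1990) treatment of empirical likelihood. The conditioning in (4.5) is ordinary size-biasing.

**3. Specific cases.**

*3.1. An infinite mean.* Let $f$ be smooth with support $[-1,1]\cup[3,4]$ and $f(0)>0$. Let $K$ be uniform on $[-1,1]$, with $h<\frac12$ and $n\ge2$. Choose a smooth $t$ equal to $(1,y^2)^\top$ on $[-\frac32,\frac32]$ and to zero on $[\frac52,\frac92]$. Hjort's conditions hold, as do those of (a)–(c).

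Suppose that $0<|X_1|<h$ and that all other observations lie in $[3,4]$. Let $q$ be the restriction of $n\hat f$ to $[X_1-h,X_1+h]$, so that $q(y)\propto\exp(\beta_2y^2)$ there. The likelihood equations say that $q$ has mass 1 and second moment $X_1^2$.

The second moment of the normalised $q$ is continuous and strictly increasing in $\beta_2$. It equals $X_1^2+h^2/3$ at $\beta_2=0$, and tends to zero as $\beta_2\to-\infty$. So there is a unique solution, with $\hat\beta_2<0$ and with $\hat\beta_1$ determined by the mass.

Thus $q$ is largest at 0. By Chebyshev's inequality it has mass at least $\frac34$ within $2|X_1|$ of 0, whence $\hat f(0)\ge3/(16n|X_1|)$. Since $\int_{-h}^hf(y)|y|^{-1}dy=\infty$, we have $\mathrm E\hat f(0)=\infty$. A safeguard such as the cap is therefore indispensable for general $t$.

*3.2. The conditions in practice.* If $f$ has bounded support, the conditions in (a) and (b) hold automatically, for every $t$ and every admissible bandwidth sequence.

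For polynomial $t$, the condition $\mathrm E\,m(X)<\infty$ is exactly Hjort's moment condition. With $h$ of order $n^{-1/5}$, the tail condition in (a) follows from $\mathrm E|t(X)|^{5/2}<\infty$, and all the conditions in (b) follow from $\mathrm E|t(X)|^5<\infty$. The Corollary covers the quadratic, cubic and quartic tilts at the normal mixtures of Hjort's comparison study, with for example the Epanechnikov kernel.

**4. Proof of the main result.** Write $P$ for the law of $X$, $P_n$ for the empirical distribution, and $Q\phi=\int\phi\,dQ$. Let $\mathrm E_U$ denote averaging over a variable $U$ with density $K$. We take $n$ large, so that in particular $|hU|\le\delta$. Constants $C$ do not depend on $n$, $h$ or $y$. Put

$$G=P(TT^\top)=\mathrm{diag}(1,\Sigma),\qquad \gamma=-\tfrac12k_2G^{-1}PT'',$$

so that $\gamma^\top T(x)=-\frac12k_2g(x)$.

Write $\hat r=\exp(\hat\theta^\top T)$. The normalisation and the likelihood equations together say that $\int T\hat f=P_nT$. Equivalently $P_n\psi_{\hat\theta}=0$, where

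$$\psi_\theta(y)=\mathrm E_U\big[T(y+hU)\exp\{\theta^\top T(y+hU)\}\big]-T(y).\tag{4.1}$$

Let $w$ be the indicator of $\{\tau\le h^{-2}\}$. Taylor's formula, the symmetry of $K$ and the bound $|e^z-1|\le|z|e^{|z|}$ give

$$|\psi_0|\le Ch^2m,\qquad\text{and}\qquad|w\psi_\theta|\le Ch^2m\ \text{ for }\theta=O(h^2).\tag{4.2}$$

Choose a compact interval $J$ for which $P(TT^\top1_J)$ is positive definite, with smallest eigenvalue $2c$. Call a measure $Q$ of mass at most 1 *regular* if $\tau$ is bounded $Q$-almost everywhere and $Q(TT^\top1_J)$ has smallest eigenvalue at least $c$.

**Lemma.** *There is a $\lambda>0$ such that the following holds for all small $h$. If $Q$ is regular, $|a|\le\frac12$ and $|Q\psi_a|<\lambda/2$, then $Q\psi_\theta=0$ has a unique root, and this root is within $|Q\psi_a|/\lambda$ of $a$.*

*Proof.* The map $\theta\mapsto Q\psi_\theta$ is the gradient of the convex function $Q[\mathrm E_U\exp\{\theta^\top T(\cdot+hU)\}-\theta^\top T]$. Restricting the integral to $J$ can only decrease the Hessian, and near $J$ the function $T$ is bounded and uniformly continuous. So for small $h$ and $|\theta|\le1$, the Hessian has all eigenvalues at least $\lambda=\frac12c\exp(-\max_J\tau)$. Hence

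$$e^\top Q\psi_{a+se}\ge\lambda s-|Q\psi_a|\qquad\text{for }|e|=1,\ 0\le s\le\tfrac12 .$$

The minimum of the function over $|\theta-a|\le\frac12$ is therefore attained within $|Q\psi_a|/\lambda$ of $a$. This is an interior point, and so a root. It is the only root, since the function is convex everywhere and strictly convex near that point. ∎

*The population.* For each $y$, the quantity $h^{-2}w\psi_{h^2\gamma}$ tends to

$$\phi=\tfrac12k_2T''+TT^\top\gamma,$$

and $P\phi=0$ by the choice of $\gamma$. By (4.2) and dominated convergence, $P(w\psi_{h^2\gamma})=o(h^2)$. The measure $w\,dP$ is regular, since $w=1$ on $J$ for small $h$. The Lemma with $a=h^2\gamma$ thus gives a nonrandom $\theta_h=h^2\gamma+o(h^2)$ with $P(w\psi_{\theta_h})=0$. Put

$$r_h=\exp\{\theta_h^\top T(x)\}=1-\tfrac12k_2h^2g(x)+o(h^2).$$

*The sample.* Let $D$ be the event that $P_n$ is not regular. For $a=0$ and for $a=\theta_h$,

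$$|\tilde r-\exp\{a^\top T(x)\}|\le C(|P_n\psi_a|+1_D).\tag{4.3}$$

This follows from the Lemma when $P_n$ is regular and $|P_n\psi_a|<\lambda/2$. Otherwise it is trivial, as the left side is at most 2.

Let $B$ be the event that some $w(X_i)$ is zero, and let $S=P_n(w\psi_{\theta_h})$, an average of independent centred terms. Using $a=\theta_h$ off $B$, and $a=0$ on $B$, we obtain

$$|\tilde r-r_h|\le C\{|S|+h^2(P_nm)1_B+1_D\}.\tag{4.4}$$

*Mean and variance.* Write $\tilde f(x)=r_h\hat f_0(x)+Z$, with $Z=\hat f_0(x)(\tilde r-r_h)$. Let $\mathrm E_*$ and $\Pr_*$ refer to conditioning on the values of one or two observations, these values being within $\delta$ of $x$. Expand $\hat f_0(x)^k$ as a sum, and condition each term on the observations it contains. For bounded $Y$ and $k=1,2$, this gives

$$|\mathrm E\{\hat f_0(x)^kY\}|\le\mathrm E\hat f_0(x)^k\cdot\sup|\mathrm E_*Y|\le C\sup|\mathrm E_*Y|.\tag{4.5}$$

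The fixed observations have $w=1$ and bounded $m$, so they contribute $O(h^2/n)$ to $S$ and $O(1/n)$ to $P_nm$. All bounds below are uniform in their values. We have $\Pr_*(B)\le n\Pr\{\tau(X)>h^{-2}\}$. Hoeffding's inequality for the bounded entries of $TT^\top1_J$ shows that $\Pr_*(D)$ is exponentially small in $n$. It is thus $o(h^4/n)$, because $nh\to\infty$.

Assume (a). Splitting the terms of $S$ according to whether $m\le L$, and using (4.2), gives for every $L$

$$h^{-2}\mathrm E_*|S|\le C\{Ln^{-1/2}+P(m1_{\{m>L\}})+n^{-1}\}.$$

So $\mathrm E_*|S|=o(h^2)$. By the law of large numbers in $L^1$,

$$\mathrm E_*\{(P_nm)1_B\}\le\mathrm E_*|P_nm-Pm|+Pm\cdot{\Pr}_*(B)\to0 .$$

Hence $\mathrm EZ=o(h^2)$ by (4.4) and (4.5). Multiplying the expansions of $r_h$ and $\mathrm E\hat f_0(x)$ proves (1.3).

Assume (b). Now $\mathrm E_*|S|^2=O(h^4/n)$, while $\mathrm E_*(P_nm-Pm)^2$ and $\Pr_*(B)$ are $O(1/n)$. So (4.4) and (4.5) give $\mathrm EZ^2=O(h^4/n)$. By the Cauchy–Schwarz inequality,

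$$\mathrm{Var}\,\tilde f(x)=r_h^2\,\mathrm{Var}\,\hat f_0(x)+O\{(nh)^{-1/2}h^2n^{-1/2}+h^4/n\}=\mathrm{Var}\,\hat f_0(x)+O(h/n),$$

since $r_h^2=1+O(h^2)$ and $\mathrm{Var}\,\hat f_0(x)=O((nh)^{-1})$. This proves (1.4).

*The fourth order remainder.* Assume (c), and let $M(y)=m(y)^2+\sup_{|v|\le\delta}|t^{(4)}(y+v)|$, which is integrable. On $[y-\delta,y+\delta]$ the bounds on $T$ and $T''$ give $|T'|\le Cm(y)$, and hence $|(TT^\top)''|\le Cm(y)^2$. Writing $e^z=1+z+O(z^2)$ in (4.1), we find that where $w=1$,

$$\psi_{h^2\gamma+\Delta}=h^2\phi+TT^\top\Delta+O(h^4M)\qquad\text{for }\Delta=O(h^2).\tag{4.6}$$

Let $A$ be the event that neither $B$ nor $D$ occurs and $P_nm\le Pm+1$. Then $\Pr_*(A^c)=O(1/n)$. On $A$, the Lemma with $a=h^2\gamma$ applies to $P_n$. By (4.2) and (4.6), the difference $\Delta=\hat\theta-h^2\gamma$ is both $O(h^2)$ and $O(h^2|P_n\phi|+h^4P_nM)$. Also $G_n=P_n(TT^\top)$ is bounded on $A$. Inserting (4.6) in $P_n\psi_{\hat\theta}=0$ therefore gives, on $A$,

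$$G\Delta=-h^2P_n\phi+O(h^2|G_n-G|\,|P_n\phi|+h^4P_nM).$$

The quantities $\mathrm E_*P_n\phi$, $\mathrm E_*|P_n\phi|^2$ and $\mathrm E_*|G_n-G|^2$ are all $O(1/n)$. By Cauchy–Schwarz, so are $\mathrm E_*\{(P_n\phi)1_{A^c}\}$ and $\mathrm E_*\{(P_nm)1_{A^c}\}$. In particular $\mathrm E_*(\Delta1_A)=O(h^2/n+h^4)$.

Put $Y=\tilde r-1+\frac12k_2h^2g(x)$. On $A$ we have $Y=\Delta^\top T(x)+O(h^4)$. Off $A$, (4.3) with $a=0$ gives $|Y|\le C(h^2P_nm+1_D)$. So $\mathrm E_*Y=O(h^2/n+h^4)$, and (4.5) and (1.1) complete the proof. ∎

**5. Supplementing remarks.** The results below delimit the Proposition and extend it. They are not needed for its proof.

*5.1. The tail condition cannot be dropped.* Take $t(y)=y^3$ and $h=n^{-1/5}$. Let $X-1$ have Student's distribution with $\nu$ degrees of freedom, where $6<\nu<15/2$. Then $\mathrm E\,m(X)<\infty$, and Hjort's conditions hold. We work under $\Pr_*$. The Lemma with $a=0$ needs no tail condition, and gives $\hat\theta=(\hat\alpha,\hat\beta)^\top=O_p(h^2)$.

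Each of the $n$ bumps of $\hat f$ has mass at most 1, so Jensen's inequality gives

$$\hat\alpha+\hat\beta(X_i^3+3k_2h^2X_i-\xi)\le\log n\qquad\text{for every }i.$$

Choose $\eta$ with $2/15<\eta<1/\nu$. With probability tending to 1 there are observations above $n^\eta$ and below $-n^\eta$. Therefore $\hat\beta=O_p(n^{-3\eta}\log n)=o_p(h^2)$.

The likelihood at $\hat\beta$ is at least that at zero, so $\sum_i\log\hat r(X_i)\ge0$. Jensen's inequality applied to $\int\hat f_0\hat r=1$ gives $\int\hat f_0\log\hat r\le0$. Together these say that

$$-\hat\beta\,P_n(t-\xi)\le\hat\alpha\le-\hat\beta\int(t-\xi)\hat f_0 ,$$

so $\hat\alpha=o_p(h^2)$ as well. Thus $\tilde r=1+o_p(h^2)$.

Since $|\tilde r-1|\le C(h^2P_nm+1_D)$ and $P_nm$ converges in $L^1$, it follows that $\mathrm E_*|\tilde r-1|=o(h^2)$. By (4.5),

$$\mathrm E\hat f(x)\ge\mathrm E\tilde f(x)=f(x)+\tfrac12k_2h^2f''(x)+o(h^2).$$

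But $g(x)=6(x^3-\xi)/\Sigma$ is positive when $x^3>\xi$. At such points (1.3) fails, with or without the cap. This also shows that the exponent $5/2$ in Section 3.2 cannot be lowered.

*5.2. Removing the cap.* We prove the Corollary. Its assumptions imply those of the Proposition, by Markov's inequality. By the Lemma with $a=0$, the cap can act only on $D\cup\{P_nm>Pm+1\}$. Since $m(X)$ has moments of all orders, this event has probability $O(n^{-k})$ for every $k$.

It suffices to bound $\mathrm E\hat f(x)^4$ by a power of $n$, on the event that $\hat\beta$ exists uniquely. Cauchy–Schwarz then makes $\mathrm E\{\hat f(x)-\tilde f(x)\}^2$ smaller than every power of $1/n$, and so negligible in (1.3) and (1.4).

Let $\ell=\log\hat r$, a polynomial of degree at most $p$, and put

$$\rho=1+|x|+\max_i|X_i|,\qquad L=h^{-1}+\max_{[-\rho,\rho]}|\ell'|.$$

Fix $u_0\in(0,1]$ with $K(u_0)>0$, and let $z$ be either $x$ or an observation. Consider the interval of length $u_0/L$ that starts at $z$ and runs towards $X_i$, in either direction if $z=X_i$. On it,

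$$K_h(y-X_i)\ge\{K(u_0)/K(0)\}K_h(z-X_i)\qquad\text{and}\qquad\ell(y)\ge\ell(z)-1 .$$

Integrating and averaging over $i$ gives $1=\int\hat f\ge\hat f(z)/(CL)$. So $\hat f(x)\le CL$. Since $\hat f_0(X_i)\ge K(0)/n$, we also get $\ell(X_i)\le\log(CnL)$. As $\sum_i\ell(X_i)\ge0$, this yields $|\ell(X_i)|\le n\log(CnL)$.

If some $p+1$ observations are at mutual distances at least $d$, Lagrange interpolation at these points gives

$$L\le n+Cn(\rho/d)^p\log(CnL).$$

Using $\log u\le\sqrt u$ and $d\le2\rho$, we conclude that $L\le Cn^3(\rho/d)^{2p}$.

Take $16p+1$ disjoint blocks of $p+1$ observations, and let $d$ be the largest of their minimal gaps. Since $f$ is bounded, $\Pr(d\le s)\le(Cs)^{16p+1}$, so $\mathrm E\,d^{-16p}\le C$. Also $\mathrm E\rho^{16p}\le Cn$. By Cauchy–Schwarz the required fourth moment is $O(n^{13})$. ∎

*5.3. What is left open.* Section 3.1 shows that some safeguard is needed in general, and Section 5.1 that some tail condition is. We have not shown that the envelopes, or the stronger conditions in (b) and (c), are the weakest possible.
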